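# High-Accuracy Estimation of Kemeny's Constant for Directed Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Kemeny's constant $K$ is the expected time for a random walk to reach a target drawn from its stationary distribution. On general sparse graphs with $m$ edges, the best method we know of for estimating it to relative error $\epsilon$ takes about $m/\epsilon$ time. We give a randomized algorithm that, given a strongly connected weighted digraph and an upper bound $\kappa\ge K$, uses
$$\big(m+(m/\epsilon)^{2/3}\big)\operatorname{polylog}(m\kappa/\epsilon)$$
arithmetic operations. When $\kappa$ is polynomial in $m$, relative error $m^{-1/2}$ therefore costs only nearly linear time. This case includes all unweighted undirected and Eulerian graphs. The algorithm dismantles the graph by random splittings of nodes, chosen so that the quantity being estimated is a martingale. It also gives faster algorithms for the Kirchhoff index of unweighted undirected graphs and for counting arborescences in sparse digraphs with polynomial hitting times.

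## 1 Introduction

Hitting times are a basic measure of how well a network is connected. For a random walk with stationary distribution $\pi$, let $H_{ij}$ be the expected number of steps from node $i$ to node $j$. The average $K=\sum_j\pi_jH_{ij}$ does not depend on $i$ and is called Kemeny's constant. It is used to compare networks, to rank edges, and to analyze noisy consensus; see [1] for references.

The exact formula for $K$ involves a matrix inverse, so large graphs call for approximation. One family of algorithms simulates random walks [1, 2]. Its cost grows polynomially with a relaxation time or with other parameters of the walk. A second family combines linear solvers with stochastic trace estimation [3, 4]. It tolerates slow mixing, but performs at least about $1/\epsilon$ solves to reach relative error $\epsilon$.

High accuracy is thus a common obstacle. Xia and Zhang [1] designed their tree-sampling algorithm for digraphs specifically to gain accuracy. They observed errors below $4\times10^{-3}$, while their guarantees were run with $\epsilon\ge0.15$. To our knowledge, no earlier bound that holds for all sparse graphs, even undirected ones, is nearly linear when $\epsilon$ is polynomially small.

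We show that the size of the graph and the accuracy can largely be separated. Our contributions are as follows. All algorithms are randomized, and time is counted in arithmetic operations.

- Given a strongly connected weighted digraph and a bound $\kappa\ge K$, we estimate $K$ to relative error $\epsilon$ in time $(m+(m/\epsilon)^{2/3})\operatorname{polylog}(m\kappa/\epsilon)$ (Theorem 4.5). For polynomial $\kappa$, this is nearly linear for all $\epsilon\ge m^{-1/2}$. At $\epsilon=1/m$ it is about $m^{4/3}$, against $m^2$ for trace estimation.
- The main tool is an estimator for the trace of a nonnegative matrix $A^\top(I-Q)^{-1}B$. It has the accuracy of $T$ simulated walks and takes time nearly linear in $m+T$. The length of the walks enters only through logarithmic factors (Theorem 4.2).
- We obtain the same running time for the Kirchhoff index of unweighted undirected graphs. Given a polynomial bound on the hitting times to the root, we also count the arborescences of a digraph to relative error $\epsilon$ in time $\tilde O(m+(mn/\epsilon)^{2/3})$ (Section 5).

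The dependence on $\kappa$ is a real restriction. On some digraphs $K$ is exponential in the number of nodes, and then our bound is not nearly linear. The work is theoretical, and we report no experiments.

## 2 Preliminaries

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_\infty$ for the largest absolute row sum. Inequalities between vectors are entrywise. A function is *multi-affine* if it is affine in each variable separately. Such a function satisfies $\mathbb E f(x)=f(\mathbb Ex)$ when the coordinates of $x$ are independent.

Arithmetic on reals, rounding, elementary functions and uniform random draws have unit cost. Let $\ell=\ln(2m\kappa T/(\epsilon\zeta))$, where parameters absent from a statement are set to 1, and $\kappa\ge1$. The notation $\tilde O$ hides powers of $\ell$. An error is *negligible* if it can be made at most $e^{-c\ell}$, for any prescribed constant $c$, without changing the stated running time.

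Every subroutine is stopped when it exceeds its stated time. Success probabilities are amplified by taking medians.

### 2.2 Graph and Random Walk

The input is a strongly connected digraph with $n\ge2$ nodes, $m$ edges and positive weights. Its walk has transition matrix $P$ and stationary distribution $\pi$. We use two standard tools.

**Lemma 2.1** ([7, Theorem 2], with the solver of [6]). *Let $Q\ge0$ be an $N\times N$ matrix with spectral radius below 1 and at most $m\ge N$ nonzero entries. Suppose that all entries of $Q$ and $(I-Q)^{-1}$ are at most $\kappa$. Given $b$, one can compute $(I-Q)^{-1}b$ to within $\zeta\|b\|$, with probability at least $1-\zeta$, in time $\tilde O(m)$.*

We call this a *solve*. The stated success probability is obtained by checking the residual and repeating.

**Lemma 2.2** ([8]). *A random sign matrix with $O(\log(N/\zeta))$ rows, suitably scaled, preserves the squared norms of $N$ given vectors within a factor $1\pm1/10$, with probability at least $1-\zeta$.*

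### 2.3 Hitting Time and Kemeny's Constant

Set $H_{ii}=0$, and let $F$ be the group inverse of $I-P$. Then $(I-P)F=I-\mathbf 1\pi^\top$, $F_{ij}=F_{jj}-\pi_jH_{ij}$ and $K=\operatorname{Tr}F$. Choosing $i$ with $\pi_i\le1/2$ shows that $K\ge1/2$. For unweighted undirected or Eulerian graphs, $K=O(mn)$.

Let $H_s=\sum_i\pi_iH_{is}$, so that $\sum_s\pi_sH_s=K$. Let $P_{-s}$ be $P$ without row and column $s$. Our starting point is a formula of Xia and Zhang.

**Lemma 2.3** ([1]). *For every node $s$, $K=\operatorname{Tr}(I-P_{-s})^{-1}-H_s$.*

Aperiodicity is not needed, since replacing $P$ by $(I+P)/2$ doubles all three terms.

### 2.4 Existing Methods

**Methods based on simulation.** ImprovedMC [1] counts returns of walks of length $l$, where $l$ is about the relaxation time. Its stated cost is $\tilde O(\epsilon^{-3}l^4\sqrt n)$. This is sublinear, and better than our bound, when $l$ and $1/\epsilon$ are small. TreeMC [1] estimates the trace in Lemma 2.3 with Wilson's algorithm. One of its samples takes expected time at least $K$.

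**Methods based on linear solvers.** Hutchinson's estimator uses about $\epsilon^{-2}$ solves [3]. Hutch++ [4] needs $O(1/\epsilon)$ matrix–vector products, which is optimal up to a logarithm for general positive semidefinite matrices. It applies to digraphs through the symmetric part of $\Pi^{1/2}F\Pi^{-1/2}$, where $\Pi=\operatorname{diag}(\pi)$. With directed Laplacian solvers [5, 6], this gives time $m/\epsilon$ up to logarithmic factors in the conditioning. We avoid the lower bound by changing the graph between solves.

## 3 Theoretical Results

### 3.1 Decomposition of the Trace into Scales

An *instance* is a triple of nonnegative matrices $(Q,A,B)$. Here $Q$ is $N\times N$ with spectral radius below 1, and $A,B$ are $N\times k$. Column indices $z\in\{1,\dots,k\}$ are called *labels*. With $G=(I-Q)^{-1}$, the *value* and *mass* of the instance are
$$\tau=\operatorname{Tr}(A^\top GB),\qquad \mu=\mathbf 1^\top A^\top GB\,\mathbf 1 .$$
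Its *size* is $N+k$ plus the number of nonzero entries of $Q,A,B$. It is *$\kappa$-bounded* if all entries of $Q,A,B,G$ are at most $\kappa$.

Our estimators have error proportional to the mass. Taking $A=B=I$ is wasteful, since the sum of all entries of $G$ can be about $n$ times its trace. We instead use nested random sets of absorbing nodes.

Let $Q$ be an $n\times n$ substochastic matrix with spectral radius below 1. Let $t=\operatorname{Tr}G$, and suppose that $G_{vv}\le g_v\le4G_{vv}$ for all $v$. Put $J=1+\lceil\log_2\sum_vg_v\rceil$. Draw independent uniform $\omega_v\in[0,1]$, and set
$$\mathcal R_j=\{v:\omega_v\le2^{-j}g_v\}\quad(0\le j<J),\qquad \mathcal R_J=\emptyset .$$
Let $Q_j$ be $Q$ with the rows in $\mathcal R_j$ set to zero. Let $I_j$ consist of the columns of the identity indexed by $\mathcal R_j\setminus\mathcal R_{j+1}$. For $0\le j<J$, let $\tau_j$ and $\mu_j$ be the value and mass of the instance
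$$\left(\begin{pmatrix}Q_{j+1}&I\\0&Q_j\end{pmatrix},\ \begin{pmatrix}Q^\top I_j\\0\end{pmatrix},\ \begin{pmatrix}0\\I_j\end{pmatrix}\right).\tag{1}$$

**Lemma 3.1.** *The instances (1) are $t^2$-bounded, and $t=n+\sum_j\tau_j$. With probability at least $0.98$,*
$$\sum_j\mu_j\le3200\,\lambda^2Jt,\qquad\text{where }\lambda=\ln(800n^2J).$$

### 3.2 Splitting the Nodes of a Network

A *network of level $D$* is a weighted directed multigraph with inner nodes, sources $z^+$ and sinks $z^-$, for $0\le z\le k$. It must satisfy three conditions:

- Sources have no incoming arcs, and sinks have no outgoing arcs.
- Every inner node has incoming weight $D$ and outgoing weight $D$.
- A sink is reachable from every inner node.

Let $h_z(v)$ be the probability that the weighted random walk from $v$ ends at $z^-$. The *value* of a network $\mathcal N$ is
$$\operatorname{val}(\mathcal N)=\sum_{z=1}^k\ \sum_{e=(z^+,v)}w_e\,h_z(v).$$
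Label 0 serves only to balance weights. The network has *load* $\sigma$ if the total weight leaving $1^+,\dots,k^+$ and the total weight entering $1^-,\dots,k^-$ are both at most $\sigma$. Then $0\le\operatorname{val}(\mathcal N)\le\sigma$.

A network is *dyadic* if $D$ and all arc weights are integer powers of two. It is *clean* if every arc at an inner node has weight at most $D/2$. An arc of weight $D$ is the only arc on its side of each inner endpoint. Contracting such arcs makes a dyadic network clean in linear time, and preserves value and load.

Let $\mathcal N$ be clean and dyadic, with set $V$ of inner nodes. The incoming arcs of $v\in V$ can be divided into two groups of weight $D/2$: in decreasing order of weight, some prefix sums to exactly $D/2$. The same holds for its outgoing arcs.

Replace $v$ by *entry ports* $v_1,v_2$ and *exit ports* $v_1',v_2'$, one for each group. For $x\in[-1,1]^V$, join $v_i$ to $v_j'$ by an arc of weight
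$$\tfrac D4\big(1+(-1)^{i+j}x_v\big).$$
Call the result $\mathcal N(x)$. Every port has incoming and outgoing weight $D/2$, and $\mathcal N(0)$ has the same value as $\mathcal N$. If $x_v=\pm1$, the new arcs at $v$ have weight $D/2$ and are removed by cleaning. Our aim is to move most coordinates to $\pm1$ while keeping the value nearly fixed.

Index the ports of each kind by $V\times\{1,2\}$, and define the following matrices.

- $W$ holds the weights from exit ports to entry ports, divided by $D/2$. It is doubly substochastic.
- $\alpha$ holds the weights from $1^+,\dots,k^+$ to entry ports, and $\beta$ holds the weights from exit ports to $1^-,\dots,k^-$. Both have one row per port and are divided by $\sqrt{D/2}$.
- $U$ has columns $(e_{v,1}-e_{v,2})/\sqrt2$, for $v\in V$.
- $X=\operatorname{diag}(x)$, $\Lambda=I-X^2$ and $C=I-UU^\top+UXU^\top$.

Then $CW$ is the transition matrix between entry ports. Put $p(x)=\det(I-CW)$. When $p(x)>0$, $\mathcal N(x)$ is a network of level $D/2$, with value
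$$f(x)=f_0+\operatorname{Tr}\big(\alpha^\top(I-CW)^{-1}C\beta\big).$$
Here $f_0$ is the total weight of arcs $z^+\to z^-$ with $z\ge1$. Define
$$a=\Lambda^{1/2}U^\top(I-W^\top C)^{-1}\alpha,\qquad b=\Lambda^{1/2}U^\top(I-WC)^{-1}\beta,$$
$$E=\Lambda^{1/2}U^\top W(I-CW)^{-1}U\Lambda^{1/2}.$$
Write $a_v,b_v$ for the rows of $a,b$. Throughout, $\eta=1/32$.

**Lemma 3.2.** *Let $\mathcal N$ be a clean dyadic network of level $D$ and load $\sigma$.*

1. *The function $p$ is multi-affine, nonnegative on $[-1,1]^V$, and positive in its interior. The function $pf$, taken to be 0 where $p=0$, is multi-affine.*
2. *If $p(x)>0$, then $\|a\|_F^2\le\sigma$, $\|b\|_F^2\le\sigma$, $\|E\|\le2$, and $\|a_v\|^2+\|b_v\|^2\le D$ for all $v$.*
3. *If $p(x)>0$, $|y_v|\le\eta$ for all $v$, and $Y=\operatorname{diag}(y)$, then*
$$\frac{p(x+\Lambda y)}{p(x)}=\det(I-EY),\qquad f(x+\Lambda y)-f(x)=\operatorname{Tr}\big(a^\top Y(I-EY)^{-1}b\big).$$

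### 3.3 An Unbiased Random Step

Independent mean-zero changes of the $x_v$ would bias $f$. Lemma 3.2 suggests reweighting their law by $p$. The reweighted law turns out to be easy to sample, because its density is a Jacobian.

Let $E$ be any real $N\times N$ matrix with $\|E\|\le2$. For $\theta$ in the torus $(\mathbb R/2\pi\mathbb Z)^N$, set $y_v=\eta\cos\theta_v$ and $Y=\operatorname{diag}(y)$. Let $\nu_E$ have density $\det(I-EY)$ with respect to the uniform distribution.

**Lemma 3.3.** *The measure $\nu_E$ is a probability measure, and every smooth function $\varphi$ of $y$ satisfies*
$$\operatorname{Var}_{\nu_E}\varphi\le4\eta^2\,\mathbb E_{\nu_E}\|\nabla_y\varphi\|^2.\tag{2}$$
*It can be sampled within total variation distance $\zeta$ using $O(\log(2N/\zeta))$ products with $E$, each computed to error $(\zeta/2N)^{O(1)}$.*

*Proof.* Let $\Psi(\theta)=\theta-\eta E\sin\theta$, with the sine applied entrywise. For every $u$, the map $\theta\mapsto u+\eta E\sin\theta$ is a $1/16$-contraction. Hence $\Psi$ is a bijection of $\mathbb R^N$. It commutes with shifts by $2\pi\mathbb Z^N$, so it is also a bijection of the torus.

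The derivative of $\Psi$ is $I-EY$, which has positive determinant and an inverse of norm at most 2. So if $u$ is uniform, $\theta=\Psi^{-1}(u)$ has law $\nu_E$. The uniform distribution satisfies $\operatorname{Var}\varphi\le\mathbb E\|\nabla_u\varphi\|^2$. The chain rule then gives (2).

To sample, put $\gamma=\zeta/(4N)$ and iterate the contraction until each coordinate is within $\gamma^2$ of $\theta$. Then add independent noise, uniform on $[-\gamma,\gamma]$, to each coordinate. The result is within total variation distance $N\gamma$ of $\theta$ plus noise. Every partial derivative of $\ln\det(I-EY)$ in $\theta$ has absolute value at most 1. So adding the noise changes the law of $\theta$ by at most $e^{N\gamma}-1$. The two errors sum to less than $\zeta$. ∎

**Lemma 3.4.** *Let $a,b$ be real $N\times k$ matrices, and let $\Delta=\operatorname{Tr}(a^\top Y(I-EY)^{-1}b)$. Under $\nu_E$,*
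$$\mathbb E\Delta=0,\qquad \mathbb E\Delta^2\le\Big(\sum_v\|a_v\|^4\Big)^{1/2}\Big(\sum_v\|b_v\|^4\Big)^{1/2}.$$

*Proof.* The variable $y_v$ occurs only in column $v$ of $I-EY$. So $\operatorname{adj}(I-EY)$ is multi-affine, and its row $v$ does not involve $y_v$. Under the uniform distribution the $y_v$ are independent with mean zero. It follows that, under $\nu_E$,
$$\mathbb E(I-EY)^{-1}=I,\qquad \mathbb E\,Y(I-EY)^{-1}=0 .$$
In particular $\mathbb E\Delta=0$.

Put $\hat b=(I-EY)^{-1}b$, $\hat a=(I-E^\top Y)^{-1}a$ and $\hat E=(I-EY)^{-1}E$. Then $\mathbb E\hat b=b$ and $\|\hat E\|\le4$. Differentiation gives
$$\partial_{y_v}\Delta=\langle\hat a_v,\hat b_v\rangle,\qquad \partial_{y_u}\hat b_v=\hat E_{vu}\hat b_u .$$
Let $q_v=\|\hat b_v\|^2$ and $\Xi_{vu}=\hat E_{vu}^2$. The row and column sums of $\Xi$ are at most 16, so $\|\Xi\|\le16$. Applying (2) to the coordinates of $\hat b_v$, and then to $q_v$, gives
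$$\mathbb Eq_v\le\|b_v\|^2+4\eta^2\,\mathbb E(\Xi q)_v,\qquad \operatorname{Var}q_v\le16\eta^2\,\mathbb E\big[q_v(\Xi q)_v\big].$$
Square the first inequality, add the second, and sum over $v$:
$$\mathbb E\|q\|^2\le2\sum_v\|b_v\|^4+(8192\eta^4+256\eta^2)\,\mathbb E\|q\|^2 .$$
The last coefficient is below $1/2$. Hence $\mathbb E\sum_v\|\hat b_v\|^4\le4\sum_v\|b_v\|^4$. The same holds for $\hat a$, since $\nu_{E^\top}=\nu_E$.

Finally, (2) gives $\mathbb E\Delta^2\le4\eta^2\,\mathbb E\sum_v\|\hat a_v\|^2\|\hat b_v\|^2$. Cauchy–Schwarz finishes the proof. ∎

## 4 Algorithm Design

### 4.1 Algorithm Based on Random Splitting

By Lemma 3.4, a step has small variance unless it moves a node with large $\|a_v\|^2+\|b_v\|^2$. By Lemma 3.2, there are few such nodes. We freeze them and pay for each with a few extra arcs.

> **Algorithm 1: Halve$(\mathcal N,T,R)$.** The input is a clean dyadic network of level $D$ and load $\sigma$.
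>
> 1. Set $x=0$. Let the active set be $\mathcal A=V$.
> 2. Repeat $R$ times:
>    - If $D>\sigma/T$, estimate $\|a_v\|^2+\|b_v\|^2$ for each $v\in\mathcal A$. *Freeze* $v$, removing it from $\mathcal A$, if the estimate exceeds $\sigma/(2T)$.
>    - Draw $\theta$ from $\nu_{E_{\mathcal A\mathcal A}}$. For $v\in\mathcal A$, set $x_v\leftarrow x_v+\eta(1-x_v^2)\cos\theta_v$.
> 3. Replace each active $x_v$ by its sign, with $\operatorname{sign}0=1$. Round each frozen $x_v$ toward zero to a multiple of $4^{-R}$.
> 4. In $\mathcal N(x)$, replace each arc by parallel arcs according to the binary expansion of its weight. Clean the result and return it.

**Lemma 4.1.** *Suppose that $\mathcal N$ has $M$ arcs, each of weight at least $w$, and that $\delta=M(1-\eta^2/5)^R\le1$. Halve runs in time $M\,(R+\log(MTD/w))^{O(1)}$. Except with probability $3\delta$, its output coincides with a random clean dyadic network $\mathcal N'$ of level $D/2$ and load $\sigma$ that has the following properties.*

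1. *The change $d=\operatorname{val}(\mathcal N')-\operatorname{val}(\mathcal N)$ satisfies $|\mathbb Ed|\le\delta\sigma$ and $\mathbb Ed^2\le(2R/T+4\delta)\sigma^2$.*
2. *$\mathcal N'$ has at most $M+96TR^2$ arcs, each of weight at least $\min\{w,4^{-R-1}\sigma/T\}$.*

The number of arcs grows only additively, while the level halves. Once the level reaches the smallest weight, no inner node remains.

> **Algorithm 2: SplitMC$(Q,A,B,T,\zeta)$.**
>
> 1. Convert the instance into a clean dyadic network whose value is close to $\tau$ and whose load is close to $\mu$ (Appendix A.4).
> 2. While inner nodes remain, apply Halve with parameters $T'=\Theta(\ell^2T)$ and $R=\Theta(\ell)$.
> 3. Return the total weight of the arcs $z^+\to z^-$ with $z\ge1$.

**Theorem 4.2.** *Given a $\kappa$-bounded instance of size $m$, $T\ge1$ and $\zeta\in(0,1)$, SplitMC runs in time $\tilde O(m+T)$. Its output $\hat\tau$ satisfies*
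$$|\mathbb E\hat\tau-\tau|\le\zeta,\qquad \mathbb E(\hat\tau-\tau)^2\le\mu^2/T+\zeta .$$

### 4.2 Variance Reduction by Local Solves

Theorem 4.2 already gives error $\epsilon\mu$ in time $\tilde O(m+\epsilon^{-2})$. For smaller $\epsilon$, we first compute most of the value by local solves. The remaining diagonal then sums to about $\mu/r$ at most. Dividing the labels into $r$ random groups reduces the off-diagonal mass by the same factor.

Write $A_z,B_z$ for the columns of $A,B$. Put $\phi_z=GB_z$ and $\phi=\sum_z\phi_z$. Let $\xi>0$ be negligible.

> **Algorithm 3: PushMC$(Q,A,B,\epsilon,\zeta)$.**
>
> 1. Set $r=\lceil(500/\epsilon)^{2/3}m^{-1/3}\rceil$ and $T=rm$.
> 2. Find sets $S_z\supseteq\{v:\phi_z(v)>\phi(v)/r+\xi\}$ such that each $v$ lies in $O(r\log m)$ of them.
> 3. For each $z$, compute the vector $u_z$ that vanishes outside $S_z$ and satisfies $(I-Q)u_z=B_z$ on $S_z$. Set $B'_z=B_z-(I-Q)u_z$.
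> 4. Assign the labels independently and uniformly to $r$ groups. Let $\mu_c$ be the mass of $(Q,A,B')$ restricted to the labels of group $c$.
> 5. Run SplitMC on each group $c$, with budget $T_c=\lceil T\mu_c/\sum_{c'}\mu_{c'}\rceil$.
> 6. Return the sum of these estimates plus $\sum_zA_z^\top u_z$.

**Theorem 4.3.** *Given a $\kappa$-bounded instance of size $m$ and $\epsilon,\zeta\in(0,1)$, PushMC runs in time $\tilde O(m+(m/\epsilon)^{2/3})$. With probability at least $0.9$, its output is within $\epsilon\mu+\zeta$ of $\tau$.*

### 4.3 Algorithm for Kemeny's Constant

Applying PushMC to the instances (1) gives a relative error guarantee for the trace.

**Theorem 4.4.** *Let $Q$ be an $n\times n$ substochastic matrix with spectral radius below 1 and at most $m\ge n$ nonzero entries. Given $\kappa\ge\operatorname{Tr}(I-Q)^{-1}$ and $\epsilon\in(0,1)$, one can estimate this trace to relative error $\epsilon$, with probability at least $0.9$, in time $\tilde O(m+(m/\epsilon)^{2/3})$.*

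It remains to choose $s$ so that the subtraction in Lemma 2.3 loses little accuracy.

> **Algorithm 4: FastKemeny$(P,\kappa,\epsilon)$.**
>
> 1. Set $q=1/(50\kappa)$. Draw $s$ from $\tilde\pi^\top=\frac qn\mathbf 1^\top(I-(1-q)P)^{-1}$.
> 2. Estimate $\operatorname{Tr}(I-P_{-s})^{-1}$ to relative error $\epsilon/102$ by Theorem 4.4, using the bound $51\kappa$.
> 3. Compute $H_s$ to additive error $\epsilon/4$, and return the difference.

**Theorem 4.5.** *Given a strongly connected weighted digraph with $m$ edges, a bound $\kappa\ge\max\{K,1\}$, and $\epsilon,\delta\in(0,1/2)$, one can compute $\hat K$ such that $|\hat K-K|\le\epsilon K$ with probability at least $1-\delta$. The number of arithmetic operations is*
$$\big(m+(m/\epsilon)^{2/3}\big)\log^{O(1)}(m\kappa/\epsilon)\,\log(1/\delta).$$

*Proof.* We first show that $\tilde\pi$ is close to $\pi$, following Hunter [21]. The vector $\tilde\pi$ is stationary for $\tilde P=(1-q)P+q\mathbf 1\mathbf 1^\top/n$. Put $d^\top=\tilde\pi^\top(\tilde P-P)$. Then $\tilde\pi^\top-\pi^\top=d^\top F$, $d^\top\mathbf 1=0$ and $\|d\|_1\le2q$. Since $F_{ij}=F_{jj}-\pi_jH_{ij}$,
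$$\|\tilde\pi-\pi\|_1\le\sum_i|d_i|\sum_j\pi_jH_{ij}\le2qK\le1/25 .$$
One solve gives $\tilde\pi$ with negligible error. As $\sum_s\pi_sH_s=K$, Markov's inequality shows that $H_s\le50K$ with probability at least $0.95$.

On this event, $G=(I-P_{-s})^{-1}$ has trace at most $51K$. So Step 2 has error at most $\epsilon K/2$ with probability at least $0.9$.

Let $w^\top=P_{s,-s}G$. Then $w_v=\pi_v/\pi_s$ and $(G\mathbf 1)_v=H_{vs}$. Thus $H_s=w^\top G\mathbf 1/(1+w^\top\mathbf 1)$, and Step 3 takes two solves. Its error is at most $\epsilon/4\le\epsilon K/2$.

One run of FastKemeny therefore succeeds with probability at least $0.8$. Take the median of $O(\log(1/\delta))$ runs. ∎

## 5 Further Applications

**Corollary 5.1.** *The Kirchhoff index $n\operatorname{Tr}L^\dagger$ of a connected unweighted undirected graph with Laplacian $L$ can be estimated to relative error $\epsilon$, with probability at least $0.9$, in time $\tilde O(m+(m/\epsilon)^{2/3})$.*

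*Proof.* It equals Kemeny's constant of the chain $I-L/n$, and it is at most $n^3$. ∎

**Corollary 5.2.** *Given a strongly connected unweighted digraph, a node $s$ and a bound $\kappa\ge\max_vH_{vs}$, one can count the spanning arborescences directed toward $s$ to relative error $\epsilon$, with probability at least $0.9$, in time $\tilde O(m+(mn/\epsilon)^{2/3})$.*

## 6 Related Work

**Random minors.** The closest technique is that of Li and Schild [10], from whom we take the idea of shrinking a graph by a martingale. They delete and contract edges of an undirected graph according to a random spanning tree. This preserves the Laplacian pseudoinverse in expectation, and they control the variance by selecting edges of low energy. On digraphs, these operations destroy the balance of incoming and outgoing weight. Splitting nodes preserves it.

**Euler tours and changes of variables.** Choosing the pairings at nodes with determinant weights resembles drawing part of a random Euler tour. Anari [16] and Gao [17] sample directed Euler tours in $\tilde O(m^{3/2})$ and $\tilde O(m)$ time, respectively. We do not use their samplers, since we need weights and must be able to freeze individual nodes. Realizing a determinant as a Jacobian is the idea behind the Nicolai map [14]. The gradual movement of $x$ toward a corner of the cube is a form of stochastic localization [15].

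**Push methods.** Combining local computation with sampling of the residual is standard for personalized PageRank [11]. Cui, Wei and Yang [12] obtain an $\epsilon^{-2/3}$ dependence for a single effective resistance in an undirected graph, at a cost polynomial in the inverse spectral gap. Our search for the sets $S_z$ is the group-testing sketch of Cormode and Muthukrishnan [13].

**Traces and determinants.** Multilevel trace estimators for the Kirchhoff index are studied experimentally in [23]. Musco et al. [22] relate very accurate spectral sums to triangle detection. At constant accuracy, spanning trees of undirected graphs can be counted in time about $m+n^{15/8}$ [20], $m^{3/2}$ [18] and $m+n^{3/2}$ [19]. Corollary 5.2 gives about $n^{4/3}$ on sparse graphs. It improves all three bounds when $m$ is polynomially smaller than $n^{5/4}$, and it also covers digraphs with polynomial hitting times.

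## 7 Conclusion

Given a bound $\kappa\ge K$, Kemeny's constant of a strongly connected digraph can be estimated in time $m+(m/\epsilon)^{2/3}$, up to logarithmic factors in $m\kappa/\epsilon$. For polynomial $\kappa$, an error of $m^{-1/2}$ thus costs little more than reading the graph. We have not shown that the exponent $2/3$ is optimal, and we have not analyzed bit complexity. The logarithmic factors are large, and a practical implementation remains to be found.

## Appendix A: Proofs of Lemmas and Theorems

### A.1 Proof of Lemma 3.1

Let $G_j=(I-Q_j)^{-1}$. Since $g_v\ge1$, the set $\mathcal R_0$ contains every node. So $G_0=I$ and $G_J=G$. The resolvent identity gives
$$G_{j+1}-G_j=G_jI_jI_j^\top QG_{j+1}.$$
The inverse associated with (1) has diagonal blocks $G_{j+1}$ and $G_j$, and upper right block $G_{j+1}G_j$. Hence
$$\tau_j=\operatorname{Tr}(I_j^\top QG_{j+1}G_jI_j)=\operatorname{Tr}G_{j+1}-\operatorname{Tr}G_j,$$
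and the sum telescopes.

The entry $G_{uv}$ is the expected number of visits to $v$ by the killed walk from $u$, so $G_{uv}\le G_{vv}$. Thus $\|G_j\|_\infty\le\|G\|_\infty\le t$, which gives boundedness.

The $Q_j$-walk stops on entering $\mathcal R_j$, so $G_jI_j\mathbf 1\le\mathbf 1$. Therefore
$$\mu_j\le|\mathcal R_j|\,\|G_{j+1}\|_\infty.$$

Fix $j<J$ and a starting node, and put $n_j=\lceil\lambda^22^j\rceil$. The number of visits of the $Q$-walk to $v$ is dominated by a geometric variable with mean $G_{vv}$. It exceeds $\lambda g_v$ with probability at most $e^{1-\lambda}$.

Suppose that this happens for no $v$, and that the walk has at least $n_j$ positions. Then the distinct nodes among its first $n_j$ positions satisfy $\sum g_v\ge\lambda2^j$. They all avoid $\mathcal R_j$ with probability at most $e^{-\lambda}$.

So, over both the walk and $\mathcal R_j$, the $Q_j$-walk has more than $n_j$ positions with probability at most $4ne^{-\lambda}=1/(200nJ)$. By Markov's inequality and a union bound, with probability at least $0.99$ the sets are such that this probability is at most $1/2$ for every start and every $j<J$. The Markov property then gives
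$$\|G_j\|_\infty\le2n_j\le4\lambda^22^j.$$
The bound $4\lambda^22^j$ also holds for $j=J$, because $t\le2^J$.

Finally, $\mathbb E\sum_j2^j|\mathcal R_j|\le4Jt$, so this sum is at most $400Jt$ with probability at least $0.99$. Combining the bounds proves the lemma. ∎

### A.2 Proof of Lemma 3.2

Write $\Gamma=I-CW$.

*Part 1.* Changing one $x_v$ changes $C$ by a multiple of a fixed rank-one matrix. So $\det(I-CW')$ is multi-affine for every fixed $W'$.

Since $CW$ is substochastic, $p\ge0$, and $p>0$ exactly when a sink is reachable from every port. In the open cube all four arcs at each node are present, so this holds.

For the columns $\alpha_z,\beta_z$, the matrix determinant lemma gives
$$p\cdot\alpha_z^\top\Gamma^{-1}C\beta_z=\det\big(I-C(W-\beta_z\alpha_z^\top)\big)-p .$$
So $pf$ agrees with a multi-affine polynomial wherever $p>0$. This polynomial lies between $0$ and $\sigma p$ on the open cube. By continuity it vanishes at points of the cube where $p=0$.

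*Part 2.* For every vector $h$,
$$\|h\|^2-\|Ch\|^2=\|\Lambda^{1/2}U^\top h\|^2.$$
Take $h=(I-WC)^{-1}\beta_z/\sqrt{D/2}$, the vector of probabilities of reaching $z^-$ from the exit ports. Each $h_i$ is a convex combination of entries of $Ch$, of 1 and of 0. Jensen's inequality gives
$$h_i^2\le\sum_jW_{ij}(Ch)_j^2+\beta_{iz}/\sqrt{D/2}.$$
Sum over $i$ and use that the column sums of $W$ are at most 1. This shows that column $z$ of $b$ has squared norm at most the weight entering $z^-$. Hence $\|b\|_F^2\le\sigma$.

The row $b_v$ is $\sqrt{(1-x_v^2)D}/2$ times a difference of two subprobability vectors. So $\|b_v\|^2\le D/2$. Reversing all arcs gives both bounds for $a$.

To bound $E$, take any $y$ and put $h=\Gamma^{-1}U\Lambda^{1/2}y$, $h'=Wh$ and $d=U^\top h'$. Then $h=Ch'+U\Lambda^{1/2}y$. So $h$ and $h'$ agree on the orthogonal complement of the range of $U$, and $U^\top h=Xd+\Lambda^{1/2}y$.

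As $\|W\|\le1$, we get $\|d\|^2\le\|Xd+\Lambda^{1/2}y\|^2$. Substituting $Ey=\Lambda^{1/2}d$ and expanding gives $\|Ey-Xy\|^2\le\|y\|^2$. Hence $\|E\|\le2$.

*Part 3.* At $x+\Lambda y$, the matrix $C$ becomes $C'=C+U\Lambda^{1/2}Y\Lambda^{1/2}U^\top$. Sylvester's determinant identity gives the formula for $p$.

Let $h=C(Wh+\beta)$ and $\tilde h=C'(W\tilde h+\beta)$, and put $\hat b=\Lambda^{1/2}U^\top(W\tilde h+\beta)$. Subtracting the two equations gives
$$\tilde h-h=\Gamma^{-1}U\Lambda^{1/2}Y\hat b.$$
Since $b=\Lambda^{1/2}U^\top(Wh+\beta)$, it follows that $\hat b=b+EY\hat b$. The change in $f$ is $\operatorname{Tr}(\alpha^\top(\tilde h-h))=\operatorname{Tr}(a^\top Y\hat b)$, as claimed. ∎

### A.3 Proof of Lemma 4.1

*Implementation.* A step multiplies $1-|x_v|$ by at least $1-2\eta$. So $1-|x_v|\ge2^{-R}$ throughout Step 2. All positive entries and positive row deficits of $S=CW$ are therefore at least $w'=2^{-R}w/D$.

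The matrix $S$ is doubly substochastic, so
$$h^\top(I-S)h\ge\tfrac12\sum_{i,j}S_{ij}(h_i-h_j)^2+\tfrac12\sum_i\big(1-(S\mathbf 1)_i\big)h_i^2 .$$
There are at most $M$ entry ports. Follow a path from the coordinate of $h$ largest in absolute value to a deficient row. Cauchy–Schwarz bounds the right side below by $w'\|h\|^2/(2M^2)$. Hence $\|(I-S)^{-1}\|\le2M^2/w'$, and Lemma 2.1 applies.

Since $(I-WC)^{-1}=I+W(I-S)^{-1}C$, each product with $E$, $a$ or $b$ costs one solve. Lemma 2.2, applied in the label coordinates, estimates all $\|a_v\|^2+\|b_v\|^2$ within a factor $1\pm1/5$ and an additive $\sigma/(100T)$. Lemma 3.3 samples the step. We make the total failure probability of the estimates at most $\delta$, and likewise the total sampling error. This gives the stated time.

*The ideal procedure.* We define $\mathcal N'$ by making three changes to Halve:

- Steps are sampled exactly.
- Failed norm estimates are replaced by exact values.
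- In place of taking signs, we draw $x^*$ with active coordinates in $\{\pm1\}$ and frozen coordinates unchanged, with probability
$$\frac{p(x^*)}{p(x)}\prod_{v\in\mathcal A}\frac{1+x_vx_v^*}2 .$$

By Lemma 3.2(1), these probabilities sum to 1, $p(x^*)>0$ almost surely, and $\mathbb Ef(x^*)=f(x)$.

*The last draw agrees with the signs.* Compare the ideal procedure with a *base* process. The base process uses the same freezing rule and uniform angles, and it omits the factor $p(x^*)/p(x)$ in the last draw. By Lemma 3.2(3), the density of the ideal law relative to the base law telescopes to $p(x^*)/p(0)$.

Fix $v$, and let $p_v$ be $p$ with $x_v$ set to 0. Since $p$ is nonnegative and affine in $x_v\in[-1,1]$, we have $p\le2p_v$. Define
$$\Phi=\mathbf 1[v\in\mathcal A]\,\sqrt{1-x_v^2}\;p_v(x)/p(0),$$
which initially equals 1. Freezing cannot increase $\Phi$.

Along a step, $1-x_v^2$ grows by a factor of at most $1+2\eta$. The second derivative of $\sqrt{1-x^2}$ is $-(1-x^2)^{-3/2}$. Under the base law $\mathbb Ey_v=0$ and $\mathbb Ey_v^2=\eta^2/2$. Taylor's theorem therefore shows that a step multiplies $\sqrt{1-x_v^2}$, in expectation, by at most
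$$1-\tfrac14(1+2\eta)^{-3/2}\eta^2\le1-\eta^2/5 .$$
The step in $p_v$ is independent of this and has mean zero. So $\mathbb E_{\rm base}\Phi\le(1-\eta^2/5)^R$ after $R$ rounds.

In the base process, an active $v$ has $x_v^*\ne\operatorname{sign}x_v$ with conditional probability $(1-|x_v|)/2\le\sqrt{1-x_v^2}/2$. Using $p\le2p_v$, the ideal probability of this event is at most $\mathbb E_{\rm base}\Phi$. So all signs agree except with probability $\delta$. This proves the coupling claim.

*Value.* Active nodes satisfy $\|a_v\|^2+\|b_v\|^2\le\sigma/T$. This follows from the freezing rule, or from Lemma 3.2(2) when $D\le\sigma/T$. By Lemmas 3.2 and 3.4, restricted to $\mathcal A$, each round changes $f$ with conditional mean zero and variance at most $\sigma^2/T$.

The last draw also has conditional mean zero. It contributes variance at most $\delta\sigma^2$, because $f\in[0,\sigma]$ and the outcome is determined by the past except with probability $\delta$.

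Rounding the frozen coordinates preserves the set of positive arcs, and hence $p>0$. By Lemma 3.2(3), $(1-x_v^2)|\partial_vf|=|\langle a_v,b_v\rangle|\le\sigma$. So rounding changes $f$ by at most $M\cdot4^{-R}\cdot2^R\sigma\le\delta\sigma$. Property 1 follows.

*Size.* A node being frozen has $\|a_v\|^2+\|b_v\|^2\ge\sigma/(4T)$. The sum of these quantities is at most $2\sigma$, so at most $8T$ nodes freeze in a round.

Each frozen node contributes at most $4(2R+1)$ arcs, of weight at least $4^{-R-1}D$. Freezing occurs only when $D>\sigma/T$. The new arcs at the other nodes are contracted. Property 2 follows. ∎

### A.4 Proof of Theorem 4.2

*Building the network.* Let $\xi>0$ be negligible. With two solves, find $\phi$ and $\psi$ such that
$$B\mathbf 1+\xi\mathbf 1\le(I-Q)\phi\le B\mathbf 1+3\xi\mathbf 1,\qquad A\mathbf 1+\xi\mathbf 1\le(I-Q)^\top\psi\le A\mathbf 1+3\xi\mathbf 1 .$$
Then $\phi,\psi\ge\xi\mathbf 1$. Put
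$$L=\operatorname{diag}(\psi)(I-Q)\operatorname{diag}(\phi),\qquad\bar A=\operatorname{diag}(\phi)A,\qquad\bar B=\operatorname{diag}(\psi)B .$$
We have $\bar A^\top L^{-1}\bar B=A^\top GB$, and
$$L\mathbf 1\ge\bar B\mathbf 1+\xi^2\mathbf 1,\qquad L^\top\mathbf 1\ge\bar A\mathbf 1+\xi^2\mathbf 1.\tag{3}$$
The entries of $\bar A$ sum to at most $\mu$ plus a negligible amount, and so do those of $\bar B$.

Round the entries of $L$ up, and those of $\bar A,\bar B$ down, to multiples of a power of two $w$. This preserves (3) and the nonpositivity of the off-diagonal entries of $L$. So $\|L^{-1}\|_\infty\le\xi^{-2}$ both before and after rounding. For a suitable $w=e^{-O(\ell)}$, the trace changes negligibly.

Choose a power of two $D=e^{O(\ell)}$ that is at least $\max_vL_{vv}$. Create arcs as follows:

- $u\to v$ with weight $(DI-L)_{uv}$;
- $z^+\to v$ with weight $\bar A_{vz}$;
- $v\to z^-$ with weight $\bar B_{vz}$.

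By (3), positive arcs from $0^+$ and to $0^-$ bring every incoming and outgoing weight to $D$. The absorption probabilities solve $Lh_z=\bar B_z$. So the value of the network is $\operatorname{Tr}(\bar A^\top L^{-1}\bar B)$.

Binary expansion and cleaning give a clean dyadic network with $O(m\ell)$ arcs. Let $\sigma$ be $\xi$ plus the larger of the entry sums of $\bar A$ and $\bar B$.

*Running Halve.* Take $R=\Theta(\ell)$ and $T'=\Theta(\ell^2T)$, with sufficiently large constants. Consider the ideal networks of Lemma 4.1. Their weights are always at least $\min\{w,4^{-R-1}\sigma/T'\}=e^{-O(\ell)}$. Hence no inner node remains after $n_0=O(\ell)$ calls. The number of arcs stays $O((m+T)\ell^5)$, so $\delta$ is negligible and the time is $\tilde O(m+T)$.

The values form a martingale plus a drift of at most $n_0\delta\sigma$. The total change of the martingale has second moment at most $n_0(2R/T'+4\delta)\sigma^2$. By the choice of $T'$, this is at most $\mu^2/(2T)$ plus a negligible amount.

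The actual run differs from the ideal one with negligible probability. We clip the output to $[0,\sigma]$, and return 0 if the run fails or is stopped. This event then changes both moments negligibly. ∎

### A.5 Proof of Theorem 4.3

*Finding the sets.* Hash the labels uniformly into $4r$ buckets. For each bucket, bit position and bit value, consider the labels of the bucket that have this bit. One solve gives the sum of their vectors $\phi_z$, with entrywise error at most $\xi/3$.

For each node $v$ and each bucket, form a label by choosing at every position the bit with the larger sum at $v$. If the label is valid, add $v$ to its set.

Suppose that $\phi_z(v)>\phi(v)/r+\xi$. With probability at least $1/2$, the other labels in the bucket of $z$ contribute at most $\phi(v)/(2r)$ at $v$. In that case $z$ is recovered. So $O(\log m)$ repetitions achieve Step 2 with probability at least $0.99$, in time $\tilde O(rm)$.

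*The residual.* The inverse of a principal submatrix of $I-Q$ is nonnegative and entrywise at most $G$. So Lemma 2.1 applies to each local system, and $u_z\ge0$. Each node lies in $O(r\log m)$ sets, so these systems have total size $\tilde O(rm)$.

The vector $B_z'$ vanishes on $S_z$ and equals $B_z+Qu_z\ge0$ elsewhere. Thus $B'$ has $\tilde O(rm)$ nonzero entries. Also $GB_z'=\phi_z-u_z$, and so
$$\tau=\sum_zA_z^\top u_z+\operatorname{Tr}(A^\top GB').$$
We claim that
$$0\le GB'_z\le\phi_z,\qquad GB_z'\le\phi/r+\xi G\mathbf 1.\tag{4}$$
The first pair of inequalities is immediate. For the last, let $d=\phi/r+\xi G\mathbf 1-GB'_z$. Outside $S_z$ we have $d\ge0$, by the choice of $S_z$. On $S_z$ we have $(I-Q)d\ge0$. Hence $(I-Q_{S_zS_z})d_{S_z}\ge0$, and so $d\ge0$ everywhere.

In the implementation, we clip the computed $u_z$ at zero and define $B_z'$ by the description above. This keeps $B'$ nonnegative. The quantities used are linear in $u_z$ with coefficients $e^{O(\ell)}$, so they change negligibly. We also replace each $\mu_c$ by a positive upper estimate with negligible error, which takes one solve.

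*The error.* We omit negligible terms. By (4), the diagonal of $A^\top GB'$ sums to at most $\mu/r$. Its off-diagonal entries sum to at most $\mu$, and each lies within a group with probability $1/r$. So $\mathbb E\sum_c\mu_c\le2\mu/r$. With probability at least $0.98$, $\sum_c\mu_c\le100\mu/r$.

Given the groups, the calls to SplitMC are independent and have negligible bias. Their total mean squared error is at most
$$\sum_c\frac{\mu_c^2}{T_c}\le\frac{(\sum_c\mu_c)^2}{T}\le\frac{10^4\mu^2}{r^3m}\le\frac{\epsilon^2\mu^2}{25}.$$
By Chebyshev's inequality, the error is at most $\epsilon\mu+\zeta$ with conditional probability at least $0.95$. The total failure probability is below $0.1$.

The sizes and budgets of the $r$ instances sum to $\tilde O(rm)$, and $rm=O(m+(m/\epsilon)^{2/3})$. ∎

### A.6 Proof of Theorem 4.4

We first compute the numbers $g_v$, using the sketching method of [5, 9]. Find $\phi,\psi$ such that all entries of $(I-Q)\phi$ and $(I-Q)^\top\psi$ lie in $[1/2,3/2]$. Then $L=\operatorname{diag}(\psi)(I-Q)\operatorname{diag}(\phi)$ is diagonally dominant by rows and by columns. So $(L+L^\top)/2=Z^\top Z$ for a weighted incidence matrix $Z$, including diagonal terms, with $O(m)$ nonzero entries.

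For $h=L^{-1}e_v$ we have $h^\top Lh=(L^{-1})_{vv}$. Hence
$$G_{vv}=\phi_v\psi_v\,\|ZL^{-1}e_v\|^2 .$$
By Lemma 2.2, $O(\log 2n)$ solves estimate all these quantities. Solver errors are harmless, since $G_{vv}\ge1$. After scaling, we obtain $G_{vv}\le g_v\le4G_{vv}$ for all $v$ with probability at least $0.99$.

Form the $J=O(\log2\kappa)$ instances (1), each of size $O(m)$. Apply Theorem 4.3 to each, with accuracy $\epsilon/(6400\lambda^2J)$ and additive tolerance $\epsilon/(2J)$. Take medians so that all estimates succeed with probability at least $0.99$. Return $n$ plus their sum. By Lemma 3.1, the error is at most $\epsilon t/2+\epsilon/2\le\epsilon t$ with probability at least $0.9$. ∎

### A.7 Proof of Corollary 5.2

Let $Q=P_{-s}$, and let $d_v$ be the out-degree of $v$. By the matrix-tree theorem, the count is $\det(I-Q)\prod_{v\ne s}d_v$.

Put $\varphi(q)=\ln\det((1+q)I-Q)$. Then
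$$\varphi'(q)=\operatorname{Tr}((1+q)I-Q)^{-1}\le n\min\{\kappa,1/q\},$$
and Theorem 4.4, applied to $Q/(1+q)$, estimates this derivative.

Let $q_0=\epsilon/(8n\kappa)$ and $q_1=2^jq_0$, where $j=O(\log(n\kappa/\epsilon))$ is chosen so that $q_1\ge8n/\epsilon$. Then
$$|\varphi(0)-\varphi(q_0)|\le\epsilon/8,\qquad|\varphi(q_1)-(n-1)\ln(1+q_1)|\le n/q_1\le\epsilon/8 .$$

It remains to integrate $\varphi'$ over $j$ intervals of the form $[q,2q]$. The eigenvalues of $I-Q$ have nonnegative real part. So $\varphi'(w)$ is analytic for $\operatorname{Re}w>0$ and bounded there by $n/\operatorname{Re}w$. Gauss–Legendre quadrature with $O(\log(nj/\epsilon))$ nodes therefore has error at most $\epsilon/(8j)$ on each interval.

The quadrature weights are positive and sum to $q$. So relative error $\epsilon/(8nj)$ at every node adds at most $\epsilon/8$ in total. We obtain $\varphi(0)$ within $\epsilon/2$, using polylogarithmically many calls to Theorem 4.4. ∎
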